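\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\KL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{D}_{\mathsf{TV}}}
\newcommand{\tloss}{\tilde{\ell}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Contraction in Information-Theoretic Generalization Bounds for Deep Neural Networks}
\author{Claude}
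\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Goldfeld bounded the generalization error of a deep neural network (DNN) with a sub-Gaussian loss by a hierarchy of Kullback--Leibler (KL) divergences, one for each layer. When the layers are stochastic with contraction coefficient $\eta$, their analysis multiplies the information term by $\sqrt\eta$. We determine the best possible factor. It is an explicit function $\kappa(\eta)$ that equals $\sqrt\eta$ for $\eta\ge1/3$, is strictly smaller for $\eta<1/3$, and is asymptotic to $\eta\sqrt{2\log(1/\eta)}$ as $\eta\to0$. The resulting hierarchical bound contains the earlier one and doubles its exponent of decay in depth. It can be smaller than the tightest member of the earlier hierarchy by a factor exponential in depth. For every $\mathsf{Dropout}$ or $\mathsf{DropConnect}$ architecture with tanh or ReLU activations, we show that the new constant is exact. For Gaussian noise injection it is optimal up to a logarithmic factor, and we also bound the information term independently of the depth and of the learning algorithm. For the Gibbs algorithm, the factor improves to $\eta^2$, with a sharp constant.
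\end{abstract}

\section{Introduction}

How the architecture of a deep neural network (DNN) affects its generalization is a basic question of learning theory. Norm-based \cite{golowich} and PAC-Bayes \cite{dziugaite} analyses address it through the size or the robustness of the weights. Information-theoretic analyses \cite{russo,xu,bu} instead measure how much the trained weights reveal about the training data. In their original form they treat the network as a black box, so depth plays no role in them.

He and Goldfeld \cite{HG} brought the layers into this framework. For an $L$-layer network and a $\sigma$-sub-Gaussian loss, their main theorem bounds the expected generalization error by
\begin{equation}\label{eq:HG}
|\gen|\le\UB(L)\le\UB(L-1)\le\dots\le\UB(0).
\end{equation}
Here $\UB(l)$ compares the training and test distributions of the $l$th representation in KL divergence, and $\UB(0)$ is the mutual information bound of \cite{bu}. For stochastic layers, they apply the strong data processing inequality (SDPI) to $\UB(L)$ and obtain
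\begin{equation}\label{eq:HGsdpi}
|\gen|\le\frac{\sigma\sqrt2}{n}\sum_{i=1}^n\sqrt{\eta\,\sI(X_i;\bW|Y_i)+\sI(Y_i;\bW)},
\end{equation}
where $\eta$ is a product of per-layer contraction coefficients. For $\mathsf{Dropout}$ their coefficients are exact, so a better SDPI cannot improve the factor $\sqrt\eta$. We show that this factor is nevertheless too large for deep networks, and we find the correct one. The slack lies in the first inequality of \eqref{eq:HG}.

\subsection{Main Contributions}

Our main result, Theorem~\ref{thm:main}, implies that for every layer $l$,
\begin{equation}\label{eq:intro}
|\gen|\le\kappa(\eta_l)\,\UB(l)+\kappa(1-\eta_l)\,\sigma\sqrt{\frac{K-1}{n}}.
\end{equation}
Here $K$ is the number of classes, $\eta_l$ bounds the Dobrushin coefficient of the layers after $l$, and
\begin{equation}\label{eq:kappa}
\kappa(\eta):=\inf_{\lambda>0}\frac{\eta}{\lambda}\arcosh\Big(1+\frac{e^{\lambda^2/2}-1}{\eta}\Big)\quad\text{for }0<\eta\le1,\qquad\kappa(0):=0.
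\end{equation}
The choice $\eta_l=1$ gives back \eqref{eq:HG}. For small $\eta$ we have $\kappa(\eta)=\eta^{1-o(1)}$, in place of the factor $\eta^{1/2}$ in \eqref{eq:HGsdpi}. The proof follows the loss backward through the network. It shows that a channel with Dobrushin coefficient $\eta$ contracts sub-Gaussian constants by $\kappa(\eta)$.

We then show that $\kappa$ cannot be lowered at any point. Take any $\mathsf{Dropout}$ or $\mathsf{DropConnect}$ architecture with tanh or ReLU activations. The smallest $C$ for which $|\gen|\le C\,\UB(0)$ always holds is $\kappa(p_0)$, where $p_0$ is the probability that some input--output path survives the masks (Theorems~\ref{thm:mask} and~\ref{thm:opt}). On the extremal problem, empirical risk minimization (ERM) attains our bound up to a factor $\sqrt{n/(n+1)}$, while $\UB(L)$ exceeds our bound by the factor $\sqrt{p_0}/\kappa(p_0)$.

Under Gaussian noise injection we obtain the optimal exponent in depth (Theorem~\ref{thm:noise}). We also address a difficulty raised in \cite[Section V]{HG}, namely that the information term may itself grow with depth. Theorem~\ref{thm:all} bounds it for every algorithm in terms of the first layer alone. Finally, for the Gibbs algorithm we prove a bound with the factor $\eta^2$ and show that its constant is attained (Proposition~\ref{prop:gibbs}).

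\subsection{Related Works}

The closest work is \cite{HG}, whose setting we adopt. An earlier use of the SDPI across layers appears in \cite{zhang}. General-purpose refinements of the mutual information bound use conditioning \cite{steinke,lu}, evaluated losses \cite{hellstrom}, or other changes of measure \cite{liu}. They can be very tight, but they change the information measure and do not quantify the effect of the architecture. Contraction along the iterations of a noisy optimizer is studied in \cite{wang,doeblin}. We borrow from \cite{aminianconvex} the idea of averaging the posteriors of the individual samples. For a bounded loss, total variation bounds \cite{rodriguez,aminianconvex} combined with Dobrushin's contraction readily give a factor linear in $\eta$, multiplied by the range of the loss. Theorem~\ref{thm:opt} shows that a linear factor is false under the sub-Gaussian hypothesis of \cite{HG}.

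Dobrushin's coefficient dominates the contraction coefficient of every $f$-divergence \cite{cohen}. Comparisons with erasure channels and percolation bounds are developed in \cite{evans,PW}. Our Lemma~\ref{lem:erasure} is a comparison of this kind for functions, in the convex order. Esposito and Mondelli \cite{esposito} also study contraction on the side of functions, bounding Orlicz operator norms by norms of the transition densities.

Bobkov, Nayar, and Tetali \cite{BNT} proved that conditioning on an event of probability $\eta$ multiplies the sub-Gaussian variance proxy by at most $c\log(e/\eta)$, with $c\approx9\times10^4$. Our Lemma~\ref{lem:cond} gives the optimal multiplier for every $\eta$, and it is at most $2\log(2/\eta)$. The extremal laws are symmetric three-point laws. Their variance proxies, including the transition at $\eta=1/3$, are known \cite{arbel,atouani}; what we prove is that they are extremal.

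\subsection{Paper Outline}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the hierarchical bound and the two lemmas behind it. Section~\ref{sec:apps} treats the three regularized DNN models and the Gibbs algorithm, together with lower bounds. Section~\ref{sec:end} lists open questions. Most proofs are in the appendix.

\section{Preliminaries and Problem Formulation}\label{sec:setup}

\subsection{Notation}

Logarithms are natural. We write $\KL$, $\TV$, and $\chi^2$ for the KL divergence, the total variation distance (with values in $[0,1]$), and the chi-squared divergence. Mutual information is $\sI$, entropy is $\mathsf H$, and the standard Gaussian tail function is $\mathsf Q$. The all-ones vector is $\one$, indicators are $\ind$, $x_+:=\max\{x,0\}$, and $\sgn0:=0$.

A random variable $U$ is $\tau$-sub-Gaussian if $\E e^{\lambda(U-\E U)}\le e^{\lambda^2\tau^2/2}$ for all $\lambda\in\R$. In that case $\Var U\le\tau^2$. If $f$ is $\tau$-sub-Gaussian under $P$, the Donsker--Varadhan formula and the Cauchy--Schwarz inequality give
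\begin{equation}\label{eq:DV}
|\E_Qf-\E_Pf|\le\tau\sqrt{\min\{2\KL(Q\|P),\ \chi^2(Q\|P)\}}.
\end{equation}

\subsection{Supervised Learning Problem}

The training set $D_n=\{(X_i,Y_i)\}_{i=1}^n$ and a test pair $(X,Y)$ are i.i.d.\ with law $P_{X,Y}$ on $\R^{d_0}\times\{1,\dots,K\}$. Labels of probability zero are discarded, and $\hat P_Y$ is the empirical label distribution. An algorithm $P_{\bW|D_n}$ selects weights $\bW=(\bW_1,\dots,\bW_L)$ from a set $\mathcal W$.

Given weights $\bw$ and an input $T_0$, the representation $T_l\in\R^{d_l}$ is drawn from $T_{l-1}$ through a Markov kernel determined by $\bw_l$. Deterministic layers $T_l=\phi_l(\bw_lT_{l-1})$ are a special case. The kernel from $T_l$ to $T_L$ is denoted by $M^{\bw}_{l}(\cdot|t)$. The layer randomness used to evaluate the risks is independent of the data and of $\bW$. For a nonnegative loss $\tloss$, put $\ell(\bw,x,y):=\int\tloss(t,y)M_0^{\bw}(dt|x)$ and
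\[
\mathcal L_{\mathsf P}(\bw):=\E\,\ell(\bw,X,Y),\qquad
\mathcal L_{\mathsf E}(\bw):=\frac1n\sum_{i=1}^n\ell(\bw,X_i,Y_i),\qquad
\gen:=\E[\mathcal L_{\mathsf P}(\bW)-\mathcal L_{\mathsf E}(\bW)].
\]
Both risks are assumed to have finite expectation. We work under the hypothesis used in the proofs of \eqref{eq:HG} and \eqref{eq:HGsdpi}.

\begin{assumption}\label{as:sg}
For some $\sigma>0$ and every $\bw\in\mathcal W$, the test loss $\tloss(T_L,Y)$ is $\sigma$-sub-Gaussian, jointly over $(X,Y)$ and the layer randomness.
\end{assumption}

Let $P_l^{\bw}$ be the law of $(T_l,Y)$ for the test pair. Let $Q_{l,i}^{\bw}$ be the corresponding law for the $i$th training pair given $\bW=\bw$, and let $\bar Q_l^{\bw}:=\frac1n\sum_iQ_{l,i}^{\bw}$. Define
\[
\UB(l):=\frac{\sigma\sqrt2}{n}\sum_{i=1}^n\sqrt{\E\,\KL(Q_{l,i}^{\bW}\|P_l^{\bW})},\qquad
\overline{\UB}(l):=\sigma\sqrt{2\,\E\,\KL(\bar Q_l^{\bW}\|P_l^{\bW})}.
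\]
By the chain rule, $\UB(l)$ is the quantity in \cite[Theorem 1]{HG}; see Appendix A there. Finally, set
\[
\sB(l):=\min\{\UB(l),\overline{\UB}(l)\},\qquad
\sB_Y:=\min\bigg\{\frac{\sigma\sqrt2}{n}\sum_{i=1}^n\sqrt{\sI(Y_i;\bW)},\ \sigma\sqrt{\frac{K-1}{n}}\bigg\}.
\]

\section{Hierarchical Generalization Bound}\label{sec:main}

\subsection{KL Divergence Bound}

The layers need only contract within each class.

\begin{definition}[Admissible coefficient]
A number $\eta\in(0,1]$ is \emph{admissible at layer $l$} if, for every $\bw\in\mathcal W$ and every label $y$,
\[
\TV\big(M_l^{\bw}(\cdot|t),M_l^{\bw}(\cdot|t')\big)\le\eta
\]
for all $t,t'$ in some set of full $P_l^{\bw}(\cdot|Y=y)$-measure.
\end{definition}

The value $1$ is always admissible. So is any positive number, at most $1$, that bounds the Dobrushin coefficient $\sup_{t,t'}\TV(M_l^{\bw}(\cdot|t),M_l^{\bw}(\cdot|t'))$ for all $\bw$.

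\begin{theorem}[Hierarchical bound with optimal contraction]\label{thm:main}
Under Assumption~\ref{as:sg}, if $\eta_l$ is admissible at layer $l$ for $l=0,\dots,L$, then
\begin{equation}\label{eq:main}
|\gen|\le\min_{l=0,\dots,L}\big\{\kappa(\eta_l)\,\sB(l)+\kappa(1-\eta_l)\,\sB_Y\big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The size of the factor is described by the next lemma, proven in Appendix~\ref{app:kappa}.

\begin{lemma}[Properties of $\kappa$]\label{lem:kappa}
The function $\kappa$ is nondecreasing. For $0<\eta\le1$ we have $\kappa(\eta)\le\sqrt\eta$, with equality if and only if $\eta\ge1/3$, and
\[
\eta\sqrt{2\log(1/\eta)}\le\kappa(\eta)\le\eta\sqrt{2\log(2/\eta)}.
\]
\end{lemma}

\begin{remark}[Comparison with the earlier hierarchy]
With $\eta_L=1$, the term $l=L$ in \eqref{eq:main} is at most $\UB(L)$. Thus \eqref{eq:main} is never worse than \eqref{eq:HG}, or than any bound derived from it by an SDPI. The last layer need no longer give the best bound, however. Moving toward the input increases $\sB(l)$ but allows a smaller $\eta_l$, and Theorem~\ref{thm:opt} shows that the second effect can dominate.
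\end{remark}

\begin{remark}[The label term]\label{rem:label}
If $\bW$ determines the training labels, then $\UB(l)\ge\sigma\sqrt{2\mathsf H(Y)}$ for all $l$ and $n$. In contrast, $\sB_Y\le\sigma\sqrt{(K-1)/n}$ for every algorithm. A term of this order is unavoidable. For $n\ge K\ge2$, Appendix~\ref{app:opt} gives a problem with $\sB(0)<\infty$ in which every $\eta\in(0,1]$ is admissible at layer $0$ and $\gen\ge\sigma\sqrt{(K-1)/(5n)}$.
\end{remark}

\subsection{Contraction of Sub-Gaussian Constants}

Theorem~\ref{thm:main} rests on two lemmas. The first replaces an arbitrary channel by an erasure channel. It does not require the conditional laws of the channel to share a common component.

\begin{lemma}[Comparison with an erasure channel]\label{lem:erasure}
Let $0<\eta<1$, and let $M$ be a kernel with $\TV(M(\cdot|t),M(\cdot|t'))\le\eta$ for all $t,t'$. Let $S$ be its output on a random input $T$. Suppose that $f(S)$ is integrable, and put $h(t):=\int f\,dM(\cdot|t)$. Then there are a constant $c$ and a function $g$ such that $h=\eta g+(1-\eta)c$ and
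\[
\eta\,\E\Psi(g(T))+(1-\eta)\Psi(c)\le\E\Psi(f(S))\qquad\text{for every convex }\Psi:\R\to\R.
\]
\end{lemma}

The second lemma controls one component of a sub-Gaussian mixture. Write $a(\eta):=\kappa(\eta)/\eta$. By \eqref{eq:kappa}, $a(\eta)$ is the largest $a\ge0$ such that
\begin{equation}\label{eq:a}
1-\eta+\eta\cosh(\lambda a)\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\R.
\end{equation}

\begin{lemma}[Exact cost of conditioning]\label{lem:cond}
Let $0<\eta\le1$, and let $G,H$ be real random variables with
\begin{equation}\label{eq:mix}
\eta\,\E e^{\lambda G}+(1-\eta)\,\E e^{\lambda H}\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\R.
\end{equation}
Then $G$ is $a(\eta)$-sub-Gaussian. The constant is attained by $H=0$ and $G$ uniform on $\{\pm a(\eta)\}$.
\end{lemma}

The lemmas are proven in Appendices~\ref{app:erasure} and~\ref{app:cond}. Together they show that $h(T)$ is $\kappa(\eta)\sigma$-sub-Gaussian whenever $f(S)$ is $\sigma$-sub-Gaussian. The difficulty in Lemma~\ref{lem:cond} is that $G$ may be skewed and uncentered. We use a quadrature argument from the theory of Chebyshev systems \cite{karlin} to reduce $G$ to a two-point law, the case whose variance proxy was studied by Kearns and Saul \cite{kearns}. We then test \eqref{eq:mix} at two suitably paired values of $\lambda$.

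Since the gain is a property of the loss, it also transfers to other bounds. As an example, the standard sub-Gaussian PAC-Bayes argument (see, e.g., \cite{hellstromdensity}) yields the following tail bound, proven in Appendix~\ref{app:main}.

\begin{proposition}[High-probability bound]\label{prop:pac}
Let Assumption~\ref{as:sg} hold, let $\eta$ be admissible at layer $0$, and let $n\ge2$. Fix a prior $\mu_0$ on $\mathcal W$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, every probability measure $\mu$ on $\mathcal W$ satisfies
\[
\int|\mathcal L_{\mathsf P}-\mathcal L_{\mathsf E}|\,d\mu\le\sigma\kappa(\eta)\sqrt{\frac{2\big(\KL(\mu\|\mu_0)+\log(\sqrt n/\gamma)\big)}{n-1}}+\sigma\kappa(1-\eta)\sqrt{\chi^2(\hat P_Y\|P_Y)}.
\]
\end{proposition}

\section{Tight Generalization Bounds via Contraction}\label{sec:apps}

\subsection{Generalization Bound for DNNs with $\mathsf{Dropout}$ or $\mathsf{DropConnect}$}

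Under $\mathsf{Dropout}$, each coordinate of $T_l$ is set to zero with probability $\delta_l$ before it enters the next layer. Under $\mathsf{DropConnect}$, the $(i,k)$th entry of $\bw_l$ is set to zero with probability $\delta_{l,i,k}$. All masks are independent, and all these probabilities lie in $[0,1)$. Let $p_l$ be the probability that some path from layer $l$ to layer $L$ survives, with $p_L:=1$. In the two models, respectively,
\[
p_l=\prod_{j=l}^{L-1}\big(1-\delta_j^{d_j}\big)\qquad\text{and}\qquad p_l\le\prod_{j=l+1}^L\Big(1-\prod_{i,k}\delta_{j,i,k}\Big).
\]
For $l=0$, the right-hand sides are the values of $\eta$ in \cite[Theorems 7 and 10]{HG}.

\begin{theorem}[Masked DNN generalization bound]\label{thm:mask}
In both models, $p_l$ is admissible at layer $l$. If Assumption~\ref{as:sg} holds and $\phi_j(0)=0$ for all $j$, then the label term can be dropped:
\[
|\gen|\le\min_{l=0,\dots,L}\kappa(p_l)\,\sB(l)\le\kappa(p_0)\,\UB(0).
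\]
\end{theorem}

Admissibility is the percolation argument of \cite{PW}. The label term disappears because a disconnected network outputs zero whatever its weights are. Details are in Appendix~\ref{app:mask}. The next result shows that the constant is exact for each architecture.

\begin{theorem}[Optimality]\label{thm:opt}
Fix $n$, $\sigma$, the depth, the widths, and the mask probabilities in either model. Let the activations be all tanh or all ReLU. Then
\[
\sup\frac{|\gen|}{\UB(0)}=\kappa(p_0),
\]
where the supremum is over data distributions, parameter sets, losses, and algorithms that satisfy Assumption~\ref{as:sg} and $0<\UB(0)<\infty$. The supremum is approached on a binary classification problem with $\sB_Y=0$. On that problem, ERM satisfies
\[
\gen\ge\sqrt{\frac{n}{n+1}}\;\kappa(p_0)\,\UB(0),\qquad\UB(L)=\sqrt{p_0}\;\UB(0).
\]
\end{theorem}

The construction, in Appendix~\ref{app:opt}, makes the network act as a binary erasure channel. The loss is a multiple of the $0$--$1$ loss that charges one half for a zero output. Since $p_0$ can take any value in $(0,1]$, the factor $\kappa(\eta_l)$ in Theorem~\ref{thm:main} cannot be reduced for any value of $\eta_l$.

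For $\mathsf{Dropout}$ with constant width $d$ and rate $\delta>0$, the exact factor has order $\sqrt L\,(1-\delta^d)^{L}$, compared with $(1-\delta^d)^{L/2}$ in \eqref{eq:HGsdpi}. For instance, when $d=2$, $\delta=1/2$, and $L=32$, it is below $4.5\times10^{-4}$, while $\sqrt{p_0}\approx10^{-2}$.

\subsection{Generalization Bound for Noisy DNNs}

Now let $T_l=\phi_l(\bw_lT_{l-1})+\epsilon_lZ_l$, with $\epsilon_l>0$ and independent standard Gaussian vectors $Z_l$.

\begin{theorem}[Noisy DNN generalization bound]\label{thm:noise}
The following coefficients are admissible, and hence can be used in \eqref{eq:main}.
\begin{enumerate}
\item[(a)] If each $\phi_j$ takes values in an interval of length $R_j>0$, take
\[
\eta_l=\prod_{j=l+1}^L\Big(1-2\mathsf Q\Big(\frac{R_j\sqrt{d_j}}{2\epsilon_j}\Big)\Big).
\]
\item[(b)] If each map $t\mapsto\phi_j(\bw_jt)$, $\bw\in\mathcal W$, is $1$-Lipschitz and each class is supported on a set of diameter at most $\Delta>0$, take
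\[
\eta_0=\min\Big\{1,\ \frac{\Delta}{2\sqrt{\epsilon_1^2+\dots+\epsilon_L^2}}\Big\}.
\]
\end{enumerate}
For every tanh architecture, with $\eta_0$ as in (a) and $R_j=2$, the factor $\kappa(\eta_0)$ in \eqref{eq:main} cannot be replaced by a number smaller than $\eta_0$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. For tanh networks the best factor thus lies between $\eta_0$ and $\eta_0\sqrt{2\log(2/\eta_0)}$, which determines its exponent in depth. Part (b) uses the shifting argument of privacy amplification by iteration \cite{feldman}. It allows ReLU activations and does not involve the widths.

\begin{remark}[The Gaussian coefficient]
In \cite[Lemma 11]{HG}, the quantity $\sqrt2\|\phi_j\|_\infty$ appears in place of $R_j$. For nonnegative activations, $R_j$ is smaller. For tanh, that lemma needs the larger value $R_j=2$, because the two Gaussian means can approach $\one$ and $-\one$.
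\end{remark}

Contraction helps only if the information term does not grow faster with depth. For a deterministic algorithm, $\UB(0)$ may even be infinite. The averaged divergence at the first hidden layer has neither defect.

\begin{theorem}[A bound for every algorithm]\label{thm:all}
In the noisy DNN, let $\phi_1$ be monotone with values in an interval of length $R_1$. There is a constant $A$, depending only on $R_1/\epsilon_1$, such that $\overline{\UB}(1)\le\sigma\sqrt{Kd_0A^{d_1}/n}$ for every data distribution and every algorithm. Consequently, under Assumption~\ref{as:sg} and for any $\eta_1$ admissible at layer $1$,
\[
|\gen|\le\frac{\sigma}{\sqrt n}\Big(\kappa(\eta_1)\sqrt{Kd_0A^{d_1}}+\sqrt{K-1}\Big).
\]
\end{theorem}

With $\eta_1$ from Theorem~\ref{thm:noise}(a), this bound decreases whenever a layer is appended, and it places no restriction on the size or precision of the weights. The proof, in Appendix~\ref{app:all}, is a chi-squared estimate for Gaussian-smoothed empirical measures in the spirit of \cite{smooth}, made uniform over the first-layer weights. The price is an exponential dependence on $d_1$. The covering bounds of \cite{pour} for noisy networks are polynomial in the widths but grow with depth.

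\subsection{Applications to the Gibbs Algorithm}

The Gibbs algorithm with prior $\mu_0$ and inverse temperature $\alpha>0$ draws $\bW$ from the law proportional to $e^{-\alpha\mathcal L_{\mathsf E}(\bw)}\mu_0(d\bw)$. For losses in $[0,1]$, \cite[Proposition 13]{HG} gives the bound $\frac{\alpha}{4n}\sqrt{\gamma\eta+1-\gamma}$ for an unspecified $\gamma\in[0,1]$. In fact the contraction acts twice, because it also weakens the influence of each training input on the weights.

\begin{proposition}[Sharp bound for the Gibbs algorithm]\label{prop:gibbs}
Let $\tloss\in[0,1]$, and let $\eta$ be admissible at layer $0$. The Gibbs algorithm satisfies
\[
0\le\gen\le\frac{\alpha\eta^2}{4n}+(1-\eta)\sqrt{\frac{K-1}{n}}.
\]
For a masked DNN with $\phi_j(0)=0$ for all $j$, it satisfies $\gen\le\alpha p_0^2/(4n)$. For every architecture in Theorem~\ref{thm:opt}, there is a problem on which
\[
\gen\ge\frac{\alpha p_0^2}{4n}\Big(1-\frac{\alpha^2p_0^2}{4n}\Big).
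\]
\end{proposition}

\begin{proof}
We start from a one-sample form of the symmetrized KL identity of \cite{aminiangibbs}. Write $U=(X_1,Y_1)$, and let $D'$ be the other samples. Let $\mu$ be the law of $(U,D',\bW)$, and let $\nu:=P_{X,Y}\otimes P_{D',\bW}$. Then $\log(d\mu/d\nu)$ is the sum of $-\frac\alpha n\ell(\bW,U)$, a bounded function of $(U,D')$, and a bounded function of $(D',\bW)$. Each of the last two has the same mean under $\mu$ and $\nu$. Put $v:=\TV(\mu,\nu)$. The symmetry of the algorithm and Pinsker's inequality give
\[
\frac\alpha n\,\gen=\KL(\mu\|\nu)+\KL(\nu\|\mu)\ge4v^2.
\]

Next fix $\bw$. If $\eta<1$, apply Lemma~\ref{lem:erasure} in each class to write $\ell(\bw,x,y)=\eta g(x,y)+(1-\eta)c(y)$. Taking $\Psi$ to be the distance to $[0,1]$ shows that $g,c\in[0,1]$ almost surely. If $\eta=1$, take $g=\ell(\bw,\cdot,\cdot)$. We have $\bar Q_0^{\bw}=Q_{0,1}^{\bw}\ll P_{X,Y}$, and we denote its label marginal by $\bar Q_Y^{\bw}$. Therefore
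\[
\gen\le\eta\,\E\,\TV(Q_{0,1}^{\bW},P_{X,Y})+(1-\eta)\,\E\,\TV(\bar Q_Y^{\bW},P_Y)\le\eta v+\frac{1-\eta}{2}\sqrt{\frac{K-1}{n}}.
\]
The last step uses data processing, the inequality $\TV\le\frac12\sqrt{\chi^2}$, and \eqref{eq:chi} below. Since
\[
\eta v\le\sqrt{\frac{\alpha\eta^2}{4n}\,\gen}\le\frac12\Big(\frac{\alpha\eta^2}{4n}+\gen\Big),
\]
the first claim follows. For masked DNNs, use the decomposition \eqref{eq:maskdec} instead, whose second term contributes nothing to $\gen$. The lower bound is proven in Appendix~\ref{app:opt}.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

We found the optimal factor by which stochastic layers with a given Dobrushin coefficient reduce the hierarchical KL bound. The SDPI factor is correct exactly when that coefficient is at least $1/3$. Below this threshold, averaging the loss over the later layers gains more than contracting the divergence does.

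Several questions remain open. For Gaussian noise we know the best factor only up to a logarithmic term, and we do not know the best dependence on $d_1$ in Theorem~\ref{thm:all}. Like those of \cite{HG}, the coefficients $p_l$ are close to $1$ for wide networks of moderate depth. Theorem~\ref{thm:opt} shows that this is unavoidable without further assumptions, such as those of Theorem~\ref{thm:noise}(b). Finally, our results concern the generalization gap and not the risk, which contraction across classes can increase. Admissibility requires contraction only within classes, and it would be useful to know which training methods produce it while keeping the classes apart.

\appendices

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

In terms of power series, \eqref{eq:a} reads
\[
\sum_{j\ge1}\eta a^{2j}\frac{\lambda^{2j}}{(2j)!}\le\sum_{j\ge1}(2j-1)!!\,\frac{\lambda^{2j}}{(2j)!}.
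\]
For $a=k/\eta$ with $k$ fixed, the left side is nonincreasing in $\eta$. Hence $\kappa$ is nondecreasing.

Letting $\lambda\to0$ gives $a(\eta)\le\eta^{-1/2}$. At $a=\eta^{-1/2}$ the terms $j=1$ agree, so the terms $j=2$ force $1/\eta\le3$. Conversely, if $\eta\ge1/3$, then $\eta^{1-j}\le3^{j-1}\le(2j-1)!!$ for all $j$, so $a=\eta^{-1/2}$ satisfies \eqref{eq:a}.

For the upper estimate, use $\arcosh x\le\log(2x)$ and $1+(e^{\lambda^2/2}-1)/\eta\le e^{\lambda^2/2}/\eta$ to get
\[
a(\eta)\le\inf_{\lambda>0}\Big(\frac\lambda2+\frac{\log(2/\eta)}{\lambda}\Big)=\sqrt{2\log(2/\eta)}.
\]
For the lower estimate, take $a^2=2\log(1/\eta)$. Then $\eta a^{2j}=e^{-a^2/2}a^{2j}\le(2j/e)^j\le(2j-1)!!$. The last inequality follows by summing $\log(2i-1)\ge\frac12\int_{2i-2}^{2i}\log x\,dx$ over $i=1,\dots,j$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:erasure}}\label{app:erasure}

Let $P$ be the law of $T$, and put $F:=f(S)$. For a set $A$ with $P(A)>0$, let $M_A$ be the law of $S$ given $T\in A$, and let $h_A:=\E[h(T)|T\in A]$. Note that $M_A\le P_S/P(A)$ as measures.

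Take two such sets $A,B$. By convexity, $\TV(M_A,M_B)\le\eta$, so $M_A\wedge M_B$ has mass at least $1-\eta$. Subtract from both $M_A$ and $M_B$ the multiple of $M_A\wedge M_B$ that has mass $1-\eta$. This leaves nonnegative measures $\mu\le M_A$ and $\nu\le M_B$, each of mass $\eta$, with $\mu-\nu=M_A-M_B$. For all $s,s'\in\R$,
\[
\int f\,d\mu\le\eta s+\frac{\E(F-s)_+}{P(A)},\qquad\int f\,d\nu\ge\eta s'-\frac{\E(s'-F)_+}{P(B)}.
\]
Since $h_A-h_B=\int f\,d\mu-\int f\,d\nu$, we obtain
\[
h_A-\eta s-\frac{\E(F-s)_+}{P(A)}\ \le\ h_B-\eta s'+\frac{\E(s'-F)_+}{P(B)}.
\]
The left side depends only on $(A,s)$, and the right side only on $(B,s')$. Choose $c\in\R$ so that $(1-\eta)c$ lies between the supremum of the left side and the infimum of the right side. Set $g:=(h-(1-\eta)c)/\eta$. Then, for all $A$, $B$, and $s$,
\[
\eta\,\E[(g(T)-s)\ind\{T\in A\}]\le\E(F-s)_+,\qquad\eta\,\E[(s-g(T))\ind\{T\in B\}]\le\E(s-F)_+.
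\]
The choices $A=\{g>s\}$ and $B=\{g<s\}$ yield
\begin{equation}\label{eq:stop}
\eta\,\E(g(T)-s)_+\le\E(F-s)_+,\qquad\eta\,\E(s-g(T))_+\le\E(s-F)_+.
\end{equation}

Let $F'$ equal $g(T)$ with probability $\eta$ and $c$ otherwise, the choice being independent of $T$. Then $\E F'=\E F$. For $s\ge c$, the first inequality in \eqref{eq:stop} says that $\E(F'-s)_+\le\E(F-s)_+$. For $s\le c$, the second says that $\E(s-F')_+\le\E(s-F)_+$. Because the means agree, this again gives $\E(F'-s)_+\le\E(F-s)_+$. Equal means, together with this inequality for all $s$, imply $\E\Psi(F')\le\E\Psi(F)$ for every convex $\Psi$ \cite[Theorem 3.A.1]{shaked}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

The pair in the last sentence of the lemma satisfies \eqref{eq:mix} by \eqref{eq:a}, and it has $\Var G=a(\eta)^2$. It remains to prove the upper bound.

We may assume that $G$ is bounded. Indeed, let $G_k$ be the conditional expectations of $G$ on increasing finite $\sigma$-fields that generate $\sigma(G)$. Each $G_k$ satisfies \eqref{eq:mix} by Jensen's inequality and has the same mean as $G$. Since $G_k\to G$ almost surely, Fatou's lemma transfers the conclusion to $G$.

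Put $\psi(t):=\log\E e^{t(G-\E G)}$. The function $2\psi(t)/t^2$, extended by $\Var G$ at $t=0$, is continuous and nonnegative, and it vanishes at infinity. Let $b^2$ be its maximum, attained at $t_*$. We may assume that $b>0$. Changing the signs of $G$ and $H$ if necessary, we may also assume that $t_*\ge0$. By \eqref{eq:a}, it suffices to fix $\lambda>0$ and show that
\begin{equation}\label{eq:goal}
1-\eta+\eta\cosh(\lambda b)\le e^{\lambda^2/2}.
\end{equation}

Suppose first that $t_*=0$, so that $b^2\le\E G^2$. The function $z\mapsto\cosh\sqrt z$ is convex and increasing, so $\E\cosh(\lambda G)\ge\cosh(\lambda b)$. Averaging \eqref{eq:mix} at $\pm\lambda$ and using $\cosh(\lambda H)\ge1$ gives \eqref{eq:goal}. From now on let $t_*=2u>0$.

\emph{Step 1: Comparison with a two-point law.}
At the maximizer, $\psi(2u)=2b^2u^2$ and $\psi'(2u)=2b^2u$. Hence $V:=G-\E G-b^2u$ satisfies
\begin{equation}\label{eq:mom}
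\E V=-b^2u,\qquad\E e^{2uV}=1,\qquad\E[Ve^{2uV}]=b^2u.
\end{equation}
Let $\beta>0$ solve $\beta\tanh(u\beta)=b^2u$. Let $V^*$ take the values $\pm\beta$ with probabilities $e^{\mp u\beta}/(2\cosh(u\beta))$. Direct computation shows that $V^*$ also satisfies \eqref{eq:mom}. Thus $\E J(V)=\E J(V^*)$ for every $J$ in
\[
\mathcal J:=\operatorname{span}\{1,\ x,\ e^{2ux},\ xe^{2ux}\}.
\]

We use a standard consequence of Rolle's theorem. A nonzero function $\sum_jf_j(x)e^{s_jx}$, with distinct real $s_j$ and polynomials $f_j$ of degree less than $m_j$, has at most $\sum_jm_j-1$ real zeros, counted with multiplicity. In particular, a nonzero element of $\mathcal J$ has at most three zeros. The linear map that sends $J\in\mathcal J$ to its values and derivatives at $\pm\beta$ is therefore a bijection onto $\R^4$.

Fix $s\notin[0,2u]$, and choose $J\in\mathcal J$ that matches $e^{sx}$ and its derivative at $\pm\beta$. The function $e^{sx}-J(x)$ has at most four zeros. So its zeros at $\pm\beta$ are exactly double, it has no others, and it does not change sign. It is positive as $x\to+\infty$ if $s>2u$, and as $x\to-\infty$ if $s<0$. Hence $e^{sx}\ge J(x)$ everywhere, and
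\begin{equation}\label{eq:quad}
\E e^{sV}\ge\E J(V)=\E J(V^*)=\E e^{sV^*}=\frac{\cosh((s-u)\beta)}{\cosh(u\beta)}.
\end{equation}

\emph{Step 2: Testing the hypothesis at two points.}
Define
\[
v:=\sqrt{u^2+\lambda^2},\qquad s_\pm:=u\pm v,\qquad\omega_\pm:=\frac{v\mp u}{2v},\qquad\Phi(x):=\omega_+e^{s_+x}+\omega_-e^{s_-x}.
\]
The weights $\omega_\pm$ are positive and sum to one, and $\omega_+s_++\omega_-s_-=0$. Thus $\Phi\ge1$ by Jensen's inequality. Moreover, $s_\pm^2/2-us_\pm=\lambda^2/2$. Multiply \eqref{eq:mix}, evaluated at $s_\pm$, by $\omega_\pm e^{-us_\pm}$ and add the two inequalities:
\[
\eta\,\E\Phi(G-u)+(1-\eta)\,\E\Phi(H-u)\le e^{\lambda^2/2}.
\]
Both $s_\pm$ lie outside $[0,2u]$, so \eqref{eq:quad} gives
\[
\E e^{s_\pm V}\ge C:=\frac{\cosh(v\beta)}{\cosh(u\beta)}.
\]
Since $G-u=V+x_0$ for a constant $x_0$, it follows that $\E\Phi(G-u)\ge C\,\Phi(x_0)\ge C$. Therefore
\begin{equation}\label{eq:C}
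1-\eta+\eta C\le e^{\lambda^2/2}.
\end{equation}

\emph{Step 3: Proof that $C\ge\cosh(\lambda b)$.}
The function
\[
q(z):=\sqrt z\coth\sqrt z=1+\sum_{k\ge1}\frac{2z}{z+\pi^2k^2},\qquad z\ge0,
\]
is concave and at least $1$. Put $z_0:=u^2\beta^2$ and $q_0:=q(z_0)$. The definition of $\beta$ gives $q_0=\beta^2/b^2$. We claim that
\[
q(z_0+z)\le q_0\,q(z/q_0)\qquad\text{for }z\ge0.
\]
The two sides agree at $z=0$. Their derivatives satisfy $q'(z_0+z)\le q'(z/q_0)$, by concavity and because $z_0+z\ge z/q_0$. This proves the claim. The derivative of $\log\cosh\sqrt z$ is $1/(2q(z))$, so
\[
\log C=\int_0^{\lambda^2\beta^2}\frac{dz}{2q(z_0+z)}\ge\int_0^{\lambda^2\beta^2}\frac{dz}{2q_0\,q(z/q_0)}=\log\cosh\frac{\lambda\beta}{\sqrt{q_0}}=\log\cosh(\lambda b).
\]
Together with \eqref{eq:C}, this proves \eqref{eq:goal}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:pac}}\label{app:main}

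\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $l$ and write $\eta=\eta_l$. Let $h^{\bw}(t,y):=\int\tloss(t',y)M_l^{\bw}(dt'|t)$. The later layers act in the same way on training and test representations, so
\begin{equation}\label{eq:genh}
\gen=\E\int h^{\bW}\,d(P_l^{\bW}-\bar Q_l^{\bW}).
\end{equation}
We may assume that $\sB(l)<\infty$. By convexity and the inequality $Q_{l,i}^{\bw}\le n\bar Q_l^{\bw}$, all of these measures then have finite KL divergence from $P_l^{\bw}$, for almost every $\bw$. Fix such a $\bw$.

Suppose that $\eta<1$. For each $y$, apply Lemma~\ref{lem:erasure} with $T\sim P_l^{\bw}(\cdot|Y=y)$ and $f=\tloss(\cdot,y)$, restricting the kernel to the set in the definition of admissibility. This gives
\begin{equation}\label{eq:dec}
h^{\bw}(t,y)=\eta\,g(t,y)+(1-\eta)\,c(y)\qquad P_l^{\bw}\text{-almost everywhere}.
\end{equation}
Put $m:=\mathcal L_{\mathsf P}(\bw)$. Take $\Psi(x)=e^{\lambda(x-m)/\sigma}$ in the lemma and average over $y\sim P_Y$. By Assumption~\ref{as:sg},
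\begin{equation}\label{eq:mgf}
\eta\,\E_{P_l^{\bw}}e^{\lambda(g-m)/\sigma}+(1-\eta)\,\E_{P_Y}e^{\lambda(c-m)/\sigma}\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\R.
\end{equation}
Apply Lemma~\ref{lem:cond} to each of the two components. It shows that $\eta g$ is $\sigma\kappa(\eta)$-sub-Gaussian under $P_l^{\bw}$, and that $(1-\eta)c$ is $\sigma\kappa(1-\eta)$-sub-Gaussian under $P_Y$. For $\eta=1$ the same conclusions hold with $g=h^{\bw}$, by Jensen's inequality.

We may apply \eqref{eq:DV} either to $\bar Q_l^{\bw}$ or to each $Q_{l,i}^{\bw}$. Denote their label marginals by $\bar Q_Y^{\bw}$ and $Q_{Y_i}^{\bw}$. We obtain
\begin{align*}
\Big|\int h^{\bw}\,d(P_l^{\bw}-\bar Q_l^{\bw})\Big|
&\le\sigma\kappa(\eta)\min\Big\{\frac1n\sum_i\sqrt{2\KL(Q_{l,i}^{\bw}\|P_l^{\bw})},\ \sqrt{2\KL(\bar Q_l^{\bw}\|P_l^{\bw})}\Big\}\\
&\quad+\sigma\kappa(1-\eta)\min\Big\{\frac1n\sum_i\sqrt{2\KL(Q_{Y_i}^{\bw}\|P_Y)},\ \sqrt{\chi^2(\bar Q_Y^{\bw}\|P_Y)}\Big\}.
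\end{align*}
This inequality no longer involves $g$ or $c$, so they need not be chosen measurably in $\bw$. We have $\E\,\KL(Q_{Y_i}^{\bW}\|P_Y)=\sI(Y_i;\bW)$. Also $\bar Q_Y^{\bW}=\E[\hat P_Y|\bW]$, so convexity gives
\begin{equation}\label{eq:chi}
\E\,\chi^2(\bar Q_Y^{\bW}\|P_Y)\le\E\,\chi^2(\hat P_Y\|P_Y)=\sum_y\frac{1-P_Y(y)}{n}\le\frac{K-1}{n}.
\end{equation}
Taking expectations over $\bW$, and using \eqref{eq:genh} and Jensen's inequality, proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pac}]
Define
\[
\Gamma(\bw):=\Big(|\mathcal L_{\mathsf P}(\bw)-\mathcal L_{\mathsf E}(\bw)|-\sigma\kappa(1-\eta)\sqrt{\chi^2(\hat P_Y\|P_Y)}\Big)_+.
\]
The decomposition \eqref{eq:dec} with $l=0$ is available for every fixed $\bw$. With \eqref{eq:DV}, it gives $\Gamma(\bw)\le|U|$ almost surely, where $U:=\frac\eta n\sum_i(g(X_i,Y_i)-\E g)$. The variable $U$ is centered and $\tau$-sub-Gaussian with $\tau^2=\sigma^2\kappa(\eta)^2/n$. Integrating its moment generating function against a Gaussian density gives $\E e^{\theta U^2/(2\tau^2)}\le(1-\theta)^{-1/2}$ for $0\le\theta<1$. Take $\theta=1-1/n$. By Fubini's theorem and Markov's inequality, with probability at least $1-\gamma$,
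\[
\int\exp\Big(\frac{(n-1)\Gamma^2}{2\sigma^2\kappa(\eta)^2}\Big)d\mu_0\le\frac{\sqrt n}{\gamma}.
\]
The Donsker--Varadhan formula and Jensen's inequality complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:mask}}\label{app:mask}

Run the layers after $l$ from two values $t,t'$ with the same masks. By induction on the layer, a later neuron that no surviving path from layer $l$ reaches has the same value in both runs. The outputs therefore differ with probability at most $p_l$, so $p_l$ is admissible.

If $\phi_j(0)=0$ for all $j$, the same induction shows that unreached neurons equal zero. Let $g(t,y)$ be the mean loss given $T_l=t$ and the event that some path survives. Then
\begin{equation}\label{eq:maskdec}
h^{\bw}(t,y)=p_l\,g(t,y)+(1-p_l)\,\tloss(0,y).
\end{equation}
The survival event is independent of $(T_l,Y)$. Hence Jensen's inequality gives \eqref{eq:mgf} with $\eta=p_l$ and $c=\tloss(0,\cdot)$. This $c$ does not depend on $\bw$, and $\E\bar Q_Y^{\bW}=P_Y$, so it contributes zero to \eqref{eq:genh}. The term $p_lg$ is bounded as in Appendix~\ref{app:main}. \hfill$\square$

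\section{Proof of Theorem~\ref{thm:opt} and Further Lower Bounds}\label{app:opt}

The upper bound in Theorem~\ref{thm:opt} is Theorem~\ref{thm:mask}. For the lower bound, let the labels be $\pm1$, and let $Y$ and $\zeta$ be independent uniform signs. The parameter set has two elements, indexed by $s=\pm1$. In both, all weights after the first layer equal $1$. Let $\mathcal S$ be the event that some input--output path survives. We choose the input, the first layer, and a readout $r$ so that
\begin{equation}\label{eq:read}
r(T_L)=s\zeta\,\ind_{\mathcal S}.
\end{equation}

For tanh, take $X=\zeta\one$, let all first-layer weights equal $s$, and put $r(t):=\sgn(\one^\top t)$. After the input layer, reached neurons have sign $s\zeta$ and the others vanish. This gives \eqref{eq:read}.

For ReLU, fix $\Theta>\prod_{j=0}^Ld_j$. Take $X=\Theta^{(1-\zeta)/2}\one$, and let all first-layer weights equal $\Theta^{(1-s)/2}$. Then $\one^\top T_L=N\Theta^{(1-\zeta)/2+(1-s)/2}$, where $N<\Theta$ is the number of surviving paths. So \eqref{eq:read} holds with $r(t):=(-1)^{\lfloor\log_\Theta\one^\top t\rfloor}$ if $\one^\top t>0$, and $r(t):=0$ otherwise.

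\emph{The loss.}
Let $a:=a(p_0)$ and $\tloss(t,y):=\sigma a(1-y\,r(t))$. On test data, $Yr(T_L)$ equals $\pm1$ with probability $p_0/2$ each, and $0$ otherwise. Assumption~\ref{as:sg} therefore holds by \eqref{eq:a}. With $\xi:=Y\zeta$, we have $\ell(s,X,Y)=\sigma a(1-p_0s\xi)$.

\emph{The algorithm.}
Let $S_n:=\sum_{i=1}^n\xi_i$. For $\theta\in(0,\infty]$, draw $s$ with probability proportional to $e^{\theta sS_n}$. The case $\theta=\infty$ is ERM with random tie-breaking. Put
\[
\rho:=\E[s\xi_i]=\frac1n\,\E[S_n\tanh(\theta S_n)]>0,
\]
where the last expression is read as $\E|S_n|/n$ when $\theta=\infty$. Then
\[
\gen=\sigma ap_0\rho=\sigma\kappa(p_0)\rho.
\]

\emph{The information terms.}
The labels are independent of $(\xi_1,\dots,\xi_n)$, so $\sI(Y_i;\bW)=0$ and $\sB_Y=0$. By sign symmetry, $Q_{0,i}^s$ has density $1+\rho s\xi$ with respect to $P_{X,Y}$. Hence $\UB(0)=\sigma\sqrt{2I(\rho)}$, where
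\[
2I(\rho)=(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)=\sum_{k\ge1}\frac{\rho^{2k}}{k(2k-1)}\le\rho^2(1+\rho^2).
\]
It follows that
\[
\frac{\gen}{\UB(0)}\ge\frac{\kappa(p_0)}{\sqrt{1+\rho^2}}.
\]
Letting $\theta\to0$ gives $\rho\to0$, which identifies the supremum. For ERM we have $\rho\le n^{-1/2}$, which gives the stated inequality.

The density of $Q_{L,i}^s$ with respect to $P_L^s$ is the conditional mean of $1+\rho s\xi$ given $(T_L,Y)$ under the test law. The event $\mathcal S$ is determined by $T_L$. On $\mathcal S$ we have $s\xi=Yr(T_L)$. Off $\mathcal S$ we have $T_L=0$, and $\xi$ is conditionally uniform. The density is therefore $1+\rho Yr(T_L)$, and the divergence is $p_0I(\rho)$. Thus $\UB(L)=\sqrt{p_0}\,\UB(0)$. \hfill$\square$

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:gibbs}]
Use the same problem with the loss $\frac12(1-y\,r(t))$ and the uniform prior. The Gibbs algorithm is then the algorithm above with $\theta=\alpha p_0/(2n)$, and $\gen=p_0\rho/2$. Since $x\tanh x\ge x^2-x^4/3$ and $\E S_n^4\le3n^2$, we have $\rho\ge\theta(1-n\theta^2)$.
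\end{proof}

\begin{proof}[Proof for Remark~\ref{rem:label}]
Take $X$ constant and $Y$ uniform. The network has one sigmoid neuron with zero weights, followed by a linear layer with weights $\bw_2\in\{\pm1\}^K$. The loss is $\sigma(1-\sgn t_y)$, where $t_y$ is the $y$th output coordinate. The algorithm sets the $y$th weight to $1$ if $\hat P_Y(y)\ge1/K$, and to $-1$ otherwise. Then $\gen=\sigma K\,\E|U|/n$, where $U$ is a centered binomial variable with variance $v=n(K-1)/K^2\ge1/2$. We have $\E U^4\le3v^2+v\le5v^2$. H\"older's inequality gives $\E|U|\ge v^{3/2}/(\E U^4)^{1/2}\ge\sqrt{v/5}$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\emph{Part (a).}
Two Gaussians with covariance $\epsilon_j^2\mathbf I$ whose means are at distance $x$ have total variation distance $1-2\mathsf Q(x/(2\epsilon_j))$. In layer $j$ we have $x\le R_j\sqrt{d_j}$. The claim follows because Dobrushin coefficients are submultiplicative.

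\emph{Part (b).}
Put $f_j(t):=\phi_j(\bw_jt)$, $\Sigma:=\sum_j\epsilon_j^2$, and $r_j:=\Delta\epsilon_j^2/\Sigma$. Let $\|x-x'\|\le\Delta$, and run the network from $T_0=x$. Define $T_0':=x'$ and
\[
T_j':=f_j(T_{j-1}')+e_j+\epsilon_jZ_j,
\]
where $e_j$ is the projection of $f_j(T_{j-1})-f_j(T_{j-1}')$ onto the centered ball of radius $r_j$. Then $\|T_j-T_j'\|\le(\|T_{j-1}-T_{j-1}'\|-r_j)_+$, so $T_L=T_L'$. Thus $T_L$ is the output of the network at $x'$ when it is driven by the noises $Z_j':=Z_j+e_j/\epsilon_j$.

Each $e_j$ is a function of $Z_1',\dots,Z_{j-1}'$. By the chain rule, the KL divergence of the law of $(Z_j')_j$ from that of $(Z_j)_j$ is at most $\sum_jr_j^2/(2\epsilon_j^2)=\Delta^2/(2\Sigma)$. Data processing and Pinsker's inequality give the claim.

\emph{Lower bound.}
Use the tanh construction and the algorithm of Appendix~\ref{app:opt}, with noise in place of masks. Multiply all weights by $N$, and take the loss $\sigma(1-y\,r(t))$, which is $\sigma$-sub-Gaussian. By symmetry, $\E[r(T_L)|X,s]=m_Ns\zeta$ for a constant $m_N$. Hence $\gen=\sigma m_N\rho$, while $\UB(0)$ is unchanged and $\sB_Y=0$.

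As $N\to\infty$, induction on $j$ shows that the representations converge almost surely to the chain
\[
T_1=s\zeta\one+\epsilon_1Z_1,\qquad T_j=r(T_{j-1})\one+\epsilon_jZ_j\quad(j\ge2).
\]
Here we use that $\one^\top T_j\ne0$ almost surely in the limit. Layer $j$ of this chain flips the sign with probability $\mathsf Q(\sqrt{d_j}/\epsilon_j)$, independently of the past. Therefore $m_N\to\eta_0$. Letting $N\to\infty$ and $\theta\to0$ gives $\gen/\UB(0)\to\eta_0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Let $\mathcal C$ be the class of intersections of at most $2d_1$ open or closed half-spaces of $\R^{d_0}$. Its VC dimension is at most $V:=4(d_0+1)d_1\log_2(6d_1)$ \cite[Lemma 3.2.3]{blumer}. For an empirical measure $\hat P_m$ of $m$ i.i.d.\ samples from $P$, the variable $\sup_{C\in\mathcal C}|\hat P_m(C)-P(C)|$ has mean at most a universal multiple of $\sqrt{V/m}$ \cite[Theorem 8.3.23]{vershynin}. Its variance is at most $1/m$ by the Efron--Stein inequality. Its second moment is thus at most $c_0V/m$ for a universal constant $c_0$.

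For each label $y$, define
\[
\Delta_y:=\sup_{C\in\mathcal C}\Big|\frac1n\sum_{i=1}^n\ind\{X_i\in C,\,Y_i=y\}-\Pr(X\in C,\,Y=y)\Big|.
\]
Let $N_y$ be the number of samples in class $y$. Then $\Delta_y$ is at most $|N_y/n-P_Y(y)|$ plus $N_y/n$ times the uniform deviation within that class. Conditioning on the labels gives
\begin{equation}\label{eq:vc}
\E\Delta_y^2\le\frac{2P_Y(y)}{n}+\frac{2c_0V\,\E N_y}{n^2}=\frac{2(1+c_0V)P_Y(y)}{n}.
\end{equation}

After translating and rescaling $T_1$, we may assume that $\epsilon_1=1$ and that $\phi_1$ takes values in $[0,R]$, where $R$ is the original ratio $R_1/\epsilon_1$. Let $\varphi$ be the standard Gaussian density. Let $\varphi_+(t)$ and $\varphi_-(t)$ be the maximum and the minimum of $\varphi(t-u)$ over $u\in[0,R]$. Then $A_0:=\int\varphi_+^2/\varphi_-$ is finite and depends only on $R$.

Let $\bw_{1,j}$ be the $j$th row of $\bw_1$. The density of $T_1$ given the input $x$ is
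\[
k_{\bw}(t|x)=\prod_{j=1}^{d_1}\varphi\big(t_j-\phi_1(\bw_{1,j}x)\big)
=\int_{\prod_j[0,\varphi_+(t_j)]}\ind\big\{\varphi\big(t_j-\phi_1(\bw_{1,j}x)\big)>z_j\text{ for all }j\big\}\,dz.
\]
Since $\varphi$ is unimodal and $\phi_1$ is monotone, the $j$th condition confines $\bw_{1,j}x$ to an interval. As a function of $x$, the integrand is therefore the indicator of a set in $\mathcal C$.

Let $f_{\bw}$ be the density of $P_1^{\bw}$, and let $\hat f_{\bw}(t,y):=\frac1n\sum_ik_{\bw}(t|X_i)\ind\{Y_i=y\}$. Simultaneously for all $\bw$,
\[
|\hat f_{\bw}(t,y)-f_{\bw}(t,y)|\le\Delta_y\prod_j\varphi_+(t_j),\qquad f_{\bw}(t,y)\ge P_Y(y)\prod_j\varphi_-(t_j).
\]
Consequently,
\[
\KL(\hat f_{\bw}\|f_{\bw})\le\chi^2(\hat f_{\bw}\|f_{\bw})\le A_0^{d_1}\sum_y\frac{\Delta_y^2}{P_Y(y)}.
\]
The density of $\bar Q_1^{\bW}$ is $\E[\hat f_{\bW}|\bW]$. Convexity and \eqref{eq:vc} now give
\[
2\,\E\,\KL(\bar Q_1^{\bW}\|P_1^{\bW})\le\frac{4K(1+c_0V)A_0^{d_1}}{n}\le\frac{Kd_0A^{d_1}}{n},
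\]
where $A$ is a sufficiently large universal multiple of $A_0$. The second claim follows from Theorem~\ref{thm:main} with $l=1$, since $\kappa\le1$. \hfill$\square$

\end{document}
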